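# Order-Independent Projective Clustering in Arbitrarily Oriented Subspaces by Adaptive Delay and Signal Loss

Claude

*Autonomous unpublished manuscript*

We study a variant of the PART-D network in which the template is a matrix of Hebbian weights and the similarity is graded. Its task is to cover the inputs by subspaces of unknown number, dimension, and orientation, paying a fixed price for each dimension and a unit price for uncovered input mass. The optimal subspaces for this cost are linearly independent. We prove that at one critical rate of signal loss, and for all but finitely many prices, the network learns the span of the global optimum. With instantaneous delay adaptation and no leak, this holds for every input distribution, every constant learning rate, and every order of presentation with the right long-run frequencies, and all Lyapunov exponents of the weights are explicit. With fast but finite adaptation and a small leak, we obtain finite-time bounds that allow small noise and adversarial outliers, under a density condition. A finite data set presented in epochs is then clustered exactly, whatever the order within each epoch. In the instantaneous model, weaker loss rejects no point of such a data set, and stronger loss can make the outcome depend on the order. Throughout, the comparison layer is at equilibrium, and each input is held until its delayed signal arrives.

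## 1 Introduction

A nervous system does not choose the order in which it meets the world, and it cannot stop learning. Can it nevertheless arrive at categories that depend only on its environment? Adaptive resonance theory (ART; Carpenter & Grossberg, 1987) reconciles stable memory with continued plasticity, but its categories depend on the order of the inputs. Reducing this dependence remains a subject of research (Brito da Silva, Elnabarawy, & Wunsch, 2020). The difficulty is not peculiar to ART: some simple cluster structures cannot be detected by any incremental method of limited memory when the order is arbitrary (Ackerman & Dasgupta, 2014).

In high dimensions, a category often constrains some directions and leaves the others free. Cao and Wu (2002) designed projective ART (PART) to find such projective clusters. Wu, Zivari-Piran, Hunter, and Milton (2011) then showed that its gating can be carried out by two physiological effects: dissimilar signals are delayed, and delayed signals are weakened. For the resulting network, PART-D, they described a single learning trial in detail. They also pointed to three limitations. The subspaces must be parallel to the coordinate axes, the result can depend on the order of presentation, and the similarity takes only the values 0 and 1.

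Here we show that dissimilarity-driven delay and exponential loss can remove all three limitations in one network. We replace the template vector by a template matrix and follow the learning over an entire input stream. The clustering criterion charges for total dimension and for uncovered inputs. Its optimal clusters are linearly independent, although they may meet at arbitrarily small angles. Dependent clusters with densities can be handled by a larger, polynomial input layer.

Our main result concerns the limit of instantaneous delay adaptation and no leak, at a critical rate of loss. Every input distribution determines a chain of subspaces $V_j$ with densities $\lambda_j$, and this chain solves the clustering problem at every price $\rho$. If the stream has the long-run frequencies of that distribution, the weight matrix satisfies

$$\lim_{t\to\infty}\frac1t\log W(t)=-\sum_j\max\{\rho-\lambda_j,0\}\,P_j,$$

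where $P_j$ projects onto the $j$th step of the chain. The weight updates are nonlinear, do not commute, and need not be small. Yet neither their order nor their size appears in the limit. The delays separate accordingly: they grow linearly for inputs outside the optimal subspace and sublinearly for inputs inside it.

Section 2 defines the clustering problem and reviews related work. Section 3 gives the network equations. Section 4 states the results and proves the limit formula. Section 5 treats finite time, noise, and finite speed of delay adaptation, and section 6 discusses what remains open.

## 2 Projective Clusters in Arbitrarily Oriented Subspaces

**2.1 The Clustering Criterion.** Following Aggarwal and Yu (2000), we allow a cluster to occupy a subspace of any orientation. Inputs are unit vectors in $\mathbb R^m$. Affine clusters are included by appending a constant coordinate and normalizing. Let $\mu$ be any Borel probability measure on the unit sphere, and write $\mu(V)$ for the mass lying in a subspace $V$.

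Fix a vigilance parameter $\rho\in(0,1]$. The cost of a possibly empty family of nonzero subspaces $U_1,\dots,U_k$ is

$$\rho\sum_{i=1}^k\dim U_i+\mu\{x:x\notin U_1\cup\dots\cup U_k\}.\tag{2.1}$$

We minimize over the number, dimensions, and orientations of the subspaces.

**2.2 The Density Hierarchy.** Put $\Phi_\rho(V)=\mu(V)-\rho\dim V$ for real $\rho$. The chain described next is an instance of the filtration of Harder and Narasimhan (1975). For finite data it is the principal partition of matroid theory (see Fujishige, 2009). We include the standard argument.

**Proposition 1.** *There are subspaces $0=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_J=\mathbb R^m$ whose densities*

$$\lambda_j=\frac{\mu(V_j)-\mu(V_{j-1})}{\dim V_j-\dim V_{j-1}}$$

*are strictly decreasing and have the following properties, with $\lambda_0=\infty$ and $\lambda_{J+1}=-\infty$.*

*i. $V_j$ maximizes $\Phi_\rho$ for $\lambda_{j+1}\le\rho\le\lambda_j$. If both inequalities are strict, it is the only maximizer. We then call $\rho$ noncritical and write $V_\rho=V_j$.*

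*ii. For noncritical $\rho>0$, the minimizers of equation 2.1 are the direct sum decompositions of $V_\rho$ whose union contains all the mass of $V_\rho$. One of them refines all the others. We call its members the clusters of $\mu$ at vigilance $\rho$.*

*iii. If two nonempty sets of unit vectors in a cluster together carry all its mass, their spans have nonzero intersection.*

**Proof.** The maximum $f(r)$ of $\mu(V)$ over $r$-dimensional subspaces is attained, by upper semicontinuity. Let $d_j$ be the vertices and $\lambda_j$ the slopes of the least concave majorant of $f$. For $\lambda_{j+1}<\rho<\lambda_j$, every maximizer of $\Phi_\rho$ has dimension $d_j$.

Let $U$ and $V$ be maximizers for two such values $\rho\ge\rho'$. Since $\mu(U\cap V)+\mu(U+V)\ge\mu(U)+\mu(V)$, we have

$$\Phi_\rho(U\cap V)+\Phi_{\rho'}(U+V)\ge\Phi_\rho(U)+\Phi_{\rho'}(V).$$

Thus $U\cap V$ maximizes $\Phi_\rho$. It therefore has the dimension of $U$, so $U\subseteq V$. This gives uniqueness and nesting. The end points in part i follow by continuity in $\rho$.

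The cost 2.1 is at least $1-\Phi_\rho(\sum U_i)$, with equality exactly when the sum is direct and its mass lies in $\bigcup U_i$. This identifies the minimizers. The nonzero pairwise intersections of the members of two minimizers are independent and carry the mass of $V_\rho$, so they form a minimizer that refines both. A minimizer with the most members therefore refines all others.

If part iii failed, replacing the cluster by the two spans would give a minimizer with more members. ∎

**2.3 Earlier Methods.** Hardt and Moitra (2013) recover a $d$-dimensional subspace that contains more than a fraction $d/m$ of a finite data set in general position. They also show, under the small set expansion hypothesis, that this fraction cannot be lowered efficiently for general data. The batch iteration for Tyler's (1987) scatter estimator reaches the same threshold (Zhang, 2016; Lerman & Zhang, 2026). That threshold appears here too: the chain has a nonzero proper member exactly when some subspace satisfies $\mu(V)>\dim V/m$.

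The closest result to our limit formula is that of Hirai and Sakabe (2024). They show that gradient descent for an unsolvable scaling problem escapes along a Harder–Narasimhan filtration. Like Tyler's iteration, their method uses the whole data set at each step. On the online side, there are convergence guarantees for stochastic versions of convex robust principal component methods (Goes, Zhang, Arora, & Lerman, 2014) and for averaged Hebbian dynamics that learn principal subspaces (Lipshutz & Lipshutz, 2026). These optimize other criteria.

The averaged equilibria of our learning rule are scatter estimates of the type studied by Kent and Tyler (1991). Our test for membership in a common cluster is a weighted form of the shape interaction matrix of Costeira and Kanade (1998). What is new, to our knowledge, is the exact behavior of the unaveraged dynamics for arbitrary data, order, and learning rate, together with the finite-time bounds.

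## 3 A Network with a Matrix Template and Adaptive Delay

The comparison layer has $m$ neurons with activity $y$, a leak $\sigma^2\in[0,1]$, and a symmetric positive semidefinite matrix $W$ of lateral weights. Its short-term memory equation is

$$\epsilon_p\dot y=-\sigma^2y-Wy+x.$$

We take this layer at equilibrium, so $y=A^{-1}x$, where $A=W+\sigma^2I$. Define the dissimilarity, the graded similarity, and the affinity of two inputs by

$$q(x)=x^TA^{-1}x,\qquad h(x)=\frac1{1+q(x)},\qquad b(x,x')=x^TA^{-1}x'.\tag{3.1}$$

The input reaches the plastic synapses through a pathway whose delay adapts according to

$$\beta\dot\tau=-\tau+\tau^*(x(t)),\qquad \tau^*(x)=E\log\frac1{h(x)}.\tag{3.2}$$

Near $h=1$, the forcing agrees to first order with the term $E(1-h)$ of PART-D. The signal decays at rate $\alpha$ in transit, and the long-term memory equation is Hebbian:

$$\dot W=-\rho W+uu^T,\qquad u(t)=e^{-\alpha\tau(t)}x(t-\tau(t)).\tag{3.3}$$

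A trial holds one input fixed. It begins with a settling phase, during which $W$ is frozen, and continues with a learning phase. The settling phase lasts at least as long as any delay in the trial, so $x(t-\tau)=x(t)$ during learning. We have set the time constant of equation 3.3 to 1. The length of a learning phase therefore plays the role of the learning rate.

From now on, $t$ denotes accumulated learning time. Equation 3.3 becomes

$$\dot A=\omega\,h(x)^p\,xx^T-\rho(A-\sigma^2I),\qquad p=2\alpha E,\quad \omega=e^{2\alpha(\tau^*-\tau)}.\tag{3.4}$$

We consider two versions.

- In the *ideal network*, $\sigma=\beta=0$, so $\tau=\tau^*$ and $\omega=1$. The matrix $W(0)$ is any positive definite matrix. We allow any measurable unit vector signal $x(t)$ in equation 3.4.
- In the *full network*, $\sigma,\beta>0$. Put $\Lambda=\log(1+\sigma^{-2})$. We assume $0\preceq W(0)\preceq I/\rho$ and $0\le\tau(0)\le E\Lambda$, and settling phases have length $T_s\ge E\Lambda$.

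Since $|u|\le1$, we have $W(t)\succeq e^{-\rho t}W(0)$ and $\|W(t)\|\le\max\{\|W(0)\|,1/\rho\}$. Solutions therefore exist for all time. In the full network, $q\le\sigma^{-2}$, so the conditions on the initial state persist.

## 4 Performance of the Network

We use the following assumptions.

**H1:** The loss is critical, that is, $p=2\alpha E=1$.

**H2:** The signal has statistics $\mu$. This means that the occupation measures $\mu_t=t^{-1}\int_0^t\delta_{x(s)}\,ds$ converge weakly to $\mu$, and $\mu_t(V_j)\to\mu(V_j)$ for each $j$.

With trials of equal length, H2 holds almost surely for independent or stationary ergodic inputs. It also holds for every ordering of a finite data set in which each point has a limiting frequency.

For the third assumption, fix a subspace $V$ and numbers $T>0$ and $\epsilon\in(0,1]$ with $2\sigma\le\epsilon$. Call $x$ an inlier if $\operatorname{dist}(x,V)\le\sigma$ and an outlier otherwise. Consider the following conditions on a probability measure $\nu$:

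$$\nu\{x\text{ inlier}:\operatorname{dist}(x,U)\ge\epsilon\}\ge\lambda^+(\dim V-\dim U)\quad\text{for all subspaces }U\subsetneq V,\tag{4.1}$$

$$\nu\{x\text{ outlier}:\operatorname{dist}(x,U)<\epsilon\}\le\lambda^-(\dim U-\dim V)\quad\text{for all subspaces }U\supsetneq V.\tag{4.2}$$

The signal may be random and may react to the network. Let $\nu_k$ be the conditional mean of its occupation measure on $[kT,(k+1)T]$, given the history up to time $kT$. For a deterministic signal, $\nu_k$ is the occupation measure itself.

**H3:** For some $g\in(0,1]$, almost surely every $\nu_k$ satisfies conditions 4.1 and 4.2 with $\lambda^\pm=(1\pm g)\rho$.

H3 is a quantitative form of the statement $V=V_\rho$. By lemma 3, independent draws from any $\mu$, one per window, satisfy it for some $g$ and $\epsilon$ and all small $\sigma$ whenever $\rho$ is noncritical.

Let $\widehat V^{\,d}(t)$ be the span of the $d$ leading eigenvectors of $W(t)$. The symbol $\angle$ denotes the largest principal angle.

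**Theorem 1.** *Consider the ideal network under H1 and H2. Let $\theta_j=\max\{\rho-\lambda_j,0\}$, let $d_j=\dim V_j$, and let $P_j$ be the orthogonal projection onto $V_j\cap V_{j-1}^\perp$.*

*i. Learning at infinity:*
$$\lim_{t\to\infty}\frac1t\log W(t)=-\sum_{j=1}^J\theta_jP_j.$$
*If $\theta_j<\theta_{j+1}$, then $\sin\angle(\widehat V^{\,d_j}(t),V_j)\le e^{-(\theta_{j+1}-\theta_j)t/2+o(t)}$.*

*ii. Delay selection: For every unit vector $x\in V_j\setminus V_{j-1}$, the delay $\tau^*(x)$ at time $t$ is $E\theta_jt+o(t)$. For noncritical $\rho$, it is therefore $o(t)$ if and only if $x\in V_\rho$.*

*iii. Separation of clusters: Let $\rho$ be noncritical. Suppose that $\operatorname{dist}(x(t),V_\rho)\ge e^{-o(t)}$ whenever $x(t)$ lies in no cluster. Then $b(x,x')\to0$ exponentially for $x$ and $x'$ in different clusters. On the other hand, if $S$ and $S'$ are two sets as in part iii of proposition 1, then $\liminf_{t\to\infty}\sup_{S\times S'}|b|>0$.*

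The additional hypothesis in part iii is automatic for a finite data set whose points all have positive frequency.

**Theorem 2.** *Consider the full network under H1 and H3, with $\max\{\Lambda e^{-T_s/\beta},2\beta\}\le g/16$. Let $d=\dim V$ and $\delta\in(0,1]$, and put*

$$t_*=\frac2{\rho g}\log\frac2{\rho\sigma^2},\qquad \eta=\frac{g}{32\,(T+\log(2/\epsilon))},\qquad Q=\Big(\frac{35m}{\rho g\delta}\Big)^{1/\eta}.$$

*At each time $t\ge t_*+T$, the following hold with probability at least $1-\delta$.*

*i. The delay measures the distance to $V$: For every unit vector $x$,*
$$\Big|\tau^*(x)-E\log\big(1+\operatorname{dist}(x,V)^2/\sigma^2\big)\Big|\le E\log(3Q).$$

*ii. Convergence of the projective subspace: If $\sigma Q<1$, then exactly $d$ eigenvalues of $A$ exceed $\sigma$, and $\sin\angle(\widehat V^{\,d}(t),V)\le\sigma Q$.*

*For a deterministic signal, both statements hold at all times $t\ge t_*+T$, with $\delta=1$ in the definition of $Q$.*

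The constant $Q$ does not involve $\sigma$, so the error is linear in the noise level. The time $t_*$ does not involve the initial state, so the network recovers within the same time after a change of environment. For independent inputs we may take $T=1$ and one trial per window. If $V$ has mass $\pi$ and $\rho$ is of order $\pi/d$, then $O\big((d/\pi)g^{-1}\log(2/\rho\sigma)\big)$ trials suffice. On average, $d/\pi$ trials are needed just to see $d$ points of $V$.

**Corollary 1.** *Exact clustering of a finite data set: Let $\mu$ be uniform on a finite set $X$ of unit vectors, and suppose that $|\lambda_j-\rho|\ge g\rho$ for all $j$, where $g\in(0,1]$. Let $s_X$ be the least singular value of any matrix whose columns are linearly independent points of $X$. Put $\epsilon=s_X/(2\sqrt m)$ and $\delta=1$. Consider the full network under H1, with $\sigma\le Q^{-16}$ and with $\beta$ as in theorem 2.*

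*Suppose that each epoch presents every point once, in any order, for learning time $T/|X|$. At any time $t\ge2t_*+T$, accept the points with $q\le1/\sigma$, and link two accepted points when $|b|\ge\sqrt\sigma$. The connected components of this graph are exactly the sets $X\cap U$, where $U$ ranges over the clusters of $\mu$. This remains true if each presented or tested point is replaced by a unit vector within distance $\sigma^2$ of it.*

With $T=1$ and $\sigma=Q^{-16}$, the number of epochs is polynomial in $1/\rho$, $1/g$, and $\log(2m/s_X)$. No general position assumption is made.

**Theorem 3.** *The critical loss is necessary in the ideal network, in the following sense.*

*i. Weaker loss rejects nothing: If $p<1$ and a finite data set is presented in epochs as in corollary 1, without perturbation, then every data point has bounded delay.*

*ii. Stronger loss depends on order: If $p>1$ and $e^{2\rho}\le1+2^{-p}$, there are two signals in $\mathbb R^2$ with the same statistics for which, starting from $W(0)=I$, the vectors of sublinear delay span different lines.*

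Finally, dependent clusters can be reached through the tensor lift used by Vidal, Ma, and Sastry (2005) and by Bhaskara, Chen, Perreault, and Vijayaraghavan (2019).

**Corollary 2.** *Dependent clusters: Let $\mu=\pi_0\mu_0+\sum_{i=1}^k\pi_i\mu_i$, where $\mu_0$ has a density on the unit sphere and $\mu_i$ has a density on the unit sphere of a proper subspace $U_i$. Put $M=\binom{m+\ell-1}{\ell}$ and $M_i=\binom{\dim U_i+\ell-1}{\ell}$. Choose $\ell\ge k\ge1$ such that $\pi_i>M_i/M$ for all $i\ge1$.*

*Feed $x^{\otimes\ell}$ to an ideal network of dimension $M$ with $\rho=1/M$, and assume H1 and H2 for the lifted signal and measure. Then $x$ has sublinear delay if and only if $x\in\bigcup U_i$. If $x$ lies in $U_i$ and in no other $U_l$, the learned subspace $V_\rho$ determines $U_i$ by*

$$U_i=\Big\{v:\ \tfrac{d}{ds}(x+sv)^{\otimes\ell}\big|_{s=0}\in V_\rho\Big\}.$$

Since $M_i/M\le(m-1)/(m-1+\ell)$, a suitable $\ell$ exists for any positive masses. Theorem 3 and corollary 2 are proved in the appendixes.

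**4.1 Proof of Theorem 1.** We use four lemmas. Fix a subspace $V$ of dimension $d$. Let $B$ be the compression of $A^{-1}$ to $V$, and let $C$ be the compression of $A$ to $V^\perp$. Write $a_1\ge\dots\ge a_m$ for the eigenvalues of $A$.

Suppose that $p=1$ and $\omega\le2$. Since $xx^T\preceq q(x)A$, equation 3.4 gives $-\rho A\preceq\dot A\preceq2A$. Hence

$$e^{-2|t-s|}A(s)\preceq A(t)\preceq e^{2|t-s|}A(s).\tag{4.3}$$

The same bounds hold for $A^{-1}$, $B$, and $C$.

**Lemma 1.** *Reading the subspace from the weights: If $v$ is the orthogonal projection of $x$ onto $V^\perp$, then*

$$q(x)\ge v^TC^{-1}v\ge\operatorname{dist}(x,V)^2/\|C\|.$$

*Moreover, $a_d\ge1/\|B\|$, $a_{d+1}\le\|C\|$, and $\sin^2\angle(\widehat V^{\,d},V)\le\|B\|\,\|C\|$.*

**Proof.** For the first statement, restrict the maximum in $q(x)=\max_z(2z^Tx-z^TAz)$ to $z\in V^\perp$. The eigenvalue bounds follow from the Courant–Fischer theorem. For a unit vector $x\in V$, we have $\operatorname{dist}(x,\widehat V^{\,d})^2\le a_{d+1}q(x)\le\|C\|\,\|B\|$. ∎

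The next lemma is the main step. A small power of $B$ or $C$ changes little during a window, even when the matrix itself changes greatly. This makes the order within the window irrelevant. Small powers serve as drift functions in a similar way in the theory of random matrix products (Eskin & Margulis, 2004).

**Lemma 2.** *Drift of fractional moments: Assume H1, $|\log\omega|\le\zeta\le\log2$, $0<\eta\le1/2$, and $\lambda^\pm\ge0$. Put*

$$F=\operatorname{tr}B^\eta,\qquad G=\operatorname{tr}C^\eta,\qquad \kappa=\exp\{\zeta+2\eta(T+\log(2/\epsilon))\}.$$

*Let $F_k$ and $G_k$ be the values at time $kT$, and let $\mathbb E_k$ denote expectation given the history up to that time. If $\nu_k$ satisfies condition 4.1, then*

$$\mathbb E_kF_{k+1}\le\big[1+\eta T(\kappa\rho-\lambda^+/\kappa)\big]F_k+12\eta T.\tag{4.4}$$

*If $\nu_k$ satisfies condition 4.2, then*

$$\mathbb E_kG_{k+1}\le\big[1+\eta T(\kappa\lambda^--\rho/\kappa)\big]G_k+3m\eta T\sigma^{2\eta}.\tag{4.5}$$

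**Proof.** For any positive definite matrix $L$, Hölder's inequality in an eigenbasis gives

$$z^TL^{1-\eta}z\le(z^TLz)^{1-\eta}|z|^{2\eta}.\tag{4.6}$$

*Step 1: The derivative of $F$.* Equation 3.4 implies

$$\frac d{dt}A^{-1}=\rho(A^{-1}-\sigma^2A^{-2})-\omega hA^{-1}xx^TA^{-1}.$$

Let $w$ be the orthogonal projection of $A^{-1}x$ onto $V$. Then $\dot B\preceq\rho B-\omega h\,ww^T$, so

$$\dot F=\eta\operatorname{tr}(B^{\eta-1}\dot B)\le\eta\big[\rho F-\omega h\,w^TB^{\eta-1}w\big].$$

Suppose that $x$ is an inlier. Write $x=\xi+e$, where $\xi$ is its orthogonal projection onto $V$, and put $s^2=\xi^TB\xi$ with $s\ge0$. Since $|e|\le\sigma$ and $A\succeq\sigma^2I$, we have $e^TA^{-1}e\le1$. Therefore

$$\xi^Tw=\xi^TA^{-1}x\ge s^2-s,\qquad h\ge\frac1{1+(s+1)^2}\ge\frac1{(s+2)^2}.$$

For $s\ge1$, the Cauchy–Schwarz inequality and equation 4.6 give

$$h\,w^TB^{\eta-1}w\ge\frac{h\,(\xi^Tw)^2}{\xi^TB^{1-\eta}\xi}\ge s^{2\eta}\Big(\frac{s-1}{s+2}\Big)^2\ge s^{2\eta}\Big(1-\frac6s\Big)\ge s^{2\eta}-6.$$

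The final lower bound is trivial when $s<1$. Thus, for every input,

$$\dot F\le\eta\big[\rho F-e^{-\zeta}\,\mathbf 1_{\rm inlier}\,(\xi^TB\xi)^\eta+12\big].\tag{4.7}$$

*Step 2: Averaging over the inliers.* Let $b_1\ge\dots\ge b_d$ be the eigenvalues of $B(kT)$, and put $b_{d+1}=0$. Let $U_r\subset V$ be spanned by the eigenvectors with index greater than $r$. The sets

$$K_r=\{x\text{ inlier}:\operatorname{dist}(x,U_r)\ge\epsilon\},\qquad 1\le r\le d,$$

increase with $r$, and condition 4.1 gives $\nu_k(K_r)\ge\lambda^+r$.

If $x\in K_r$, then $\operatorname{dist}(\xi,U_r)\ge\epsilon/2$, so $\xi^TB(kT)\xi\ge(\epsilon/2)^2b_r$. Applying this to the least such $r$ yields

$$\mathbf 1_{\rm inlier}\,(\xi^TB(kT)\xi)^\eta\ge(\epsilon/2)^{2\eta}\sum_{r=1}^d(b_r^\eta-b_{r+1}^\eta)\,\mathbf 1_{K_r}(x).$$

The integral of the sum with respect to $\nu_k$ is at least

$$\lambda^+\sum_{r=1}^d r\,(b_r^\eta-b_{r+1}^\eta)=\lambda^+F_k.$$

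Throughout the window, equation 4.3 gives $B(t)\succeq e^{-2T}B(kT)$ and $F(t)\le\kappa F_k$. Integrating equation 4.7 and taking the conditional expectation proves equation 4.4.

*Step 3: The derivative of $G$.* Let $v$ be the projection of $x$ onto $V^\perp$, and put

$$\psi_t(x)=\frac{|v|^2}{1+v^TC(t)^{-1}v}.$$

We have $\dot C=\omega h\,vv^T-\rho C+\rho\sigma^2I$ and $C\succeq\sigma^2I$. By lemma 1 and equation 4.6 with $L=C^{-1}$,

$$h\,v^TC^{\eta-1}v\le\frac{(v^TC^{-1}v)^{1-\eta}|v|^{2\eta}}{1+v^TC^{-1}v}\le\psi_t(x)^\eta.$$

Consequently,

$$\dot G\le\eta\big[\omega\,\psi_t(x)^\eta-\rho G+m\sigma^{2\eta}\big].\tag{4.8}$$

For an inlier, $\omega\psi_t^\eta\le2\sigma^{2\eta}$.

*Step 4: Averaging over the outliers.* Let $c_1\ge\dots\ge c_{m-d}$ be the eigenvalues of $C(kT)$, and put $c_{m-d+1}=0$. Let $U'_r$ be spanned by $V$ and the first $r$ eigenvectors. The sets

$$K'_r=\{x\text{ outlier}:\operatorname{dist}(x,U'_r)<\epsilon\},\qquad1\le r\le m-d,$$

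increase to the set of all outliers, and condition 4.2 gives $\nu_k(K'_r)\le\lambda^-r$.

Given an outlier $x$, let $r$ be least with $x\in K'_r$. If $r=1$, we use the bound $\psi_{kT}\le c_1$, which always holds. If $r>1$, then $\operatorname{dist}(x,U'_{r-1})\ge\epsilon$, so $v^TC(kT)^{-1}v\ge\epsilon^2/c_r$. In both cases, $\psi_{kT}(x)\le c_r/\epsilon^2$.

Throughout the window, $\psi_t\le e^{2T}\psi_{kT}$. Every outlier therefore satisfies

$$\omega\,\psi_t(x)^\eta\le\kappa\sum_{r=1}^{m-d}(c_r^\eta-c_{r+1}^\eta)\,\mathbf 1_{K'_r}(x).$$

The integral of the right-hand side with respect to $\nu_k$ is at most $\kappa\lambda^-G_k$. Also $G(t)\ge G_k/\kappa$. Integrating equation 4.8 and taking the conditional expectation proves equation 4.5. ∎

**Lemma 3.** *From frequencies to densities: Suppose that probability measures $\nu^{(t)}$ converge weakly to $\mu$ and that $\nu^{(t)}(V_j)\to\mu(V_j)$. Let $V=V_j$, $\sigma=0$, $\lambda^+<\lambda_j$, and $\lambda^->\lambda_{j+1}$. Then there is $\epsilon>0$ such that $\nu^{(t)}$ satisfies conditions 4.1 and 4.2 for all large $t$.*

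**Proof.** Otherwise, one of the conditions fails along sequences $t_n\to\infty$, $\epsilon_n\to0$, and $U_n$. By compactness, we may assume that the $U_n$ have the same dimension and converge to a subspace $U$. Applying the portmanteau theorem to closed neighborhoods of $U$ gives

$$\limsup_n\nu^{(t_n)}\{x:\operatorname{dist}(x,U_n)<\epsilon_n\}\le\mu(U).$$

If condition 4.1 fails, then $U\subsetneq V_j$ and

$$\mu(V_j)-\mu(U)\le\lambda^+(\dim V_j-\dim U).$$

This contradicts the maximality of $\Phi_{\lambda_j}(V_j)$. If condition 4.2 fails, then $U\supsetneq V_j$ and

$$\mu(U)-\mu(V_j)\ge\lambda^-(\dim U-\dim V_j).$$

This contradicts the maximality of $\Phi_{\lambda_{j+1}}(V_j)$. ∎

Both conditions remain true if $\epsilon$ is decreased or $\sigma$ is increased.

**Lemma 4.** *Decoupling of clusters: Suppose that $V=U\oplus U'$ and $A=A_U+A_{U'}+R$, where $A_U$ and $A_{U'}$ are symmetric with ranges in $U$ and $U'$. Let $\Pi$ be the projection onto $U$ along $U'\oplus V^\perp$. For unit vectors $x\in U$ and $x'\in U'$, put $y=A^{-1}x$ and $y'=A^{-1}x'$. Then*

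$$|b(x,x')|\le\|\Pi\|\,\|B\|\,(|Ry|+|Ry'|).$$

**Proof.** Applying $\Pi$ to $x=Ay$ and $x'=Ay'$ gives $x=A_Uy+\Pi Ry$ and $0=A_Uy'+\Pi Ry'$. Hence

$$b(x,x')=y'^Tx=y'^T\Pi Ry-y^T\Pi Ry'.$$

The range of $\Pi$ lies in $V$, and the projections of $y$ and $y'$ onto $V$ are $Bx$ and $Bx'$. The bound follows. ∎

**Completion of the proof.** Let $B_j$ be the compression of $A^{-1}$ to $V_j$, and let $C_j$ be the compression of $A$ to $V_j^\perp$. We claim that for $1\le j\le J$,

$$\|B_j(t)\|\le e^{\theta_jt+o(t)},\qquad\|C_{j-1}(t)\|\le e^{-\theta_jt+o(t)}.\tag{4.9}$$

Fix $\chi>0$, an integer $N$, and numbers $0\le\lambda^+<\lambda_j<\lambda^-$. If $\lambda_j=0$, take $\lambda^+=0$, for which condition 4.1 is trivial.

Divide $[0,t]$ into $N$ windows of length $T=t/N$. The $k$th occupation measure is $(k+1)\mu_{(k+1)T}-k\mu_{kT}$. By H2, it satisfies the hypotheses of lemma 3 as $t\to\infty$. Thus, for some $\epsilon>0$ and all large $t$, every window satisfies condition 4.1 for $V_j$ and condition 4.2 for $V_{j-1}$.

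Apply lemma 2 with $\zeta=0$ and $\eta=\chi/(T+\log(2/\epsilon))$, so that $\kappa=e^{2\chi}$. With $\vartheta=\max\{\kappa\rho-\lambda^+/\kappa,0\}$, iteration gives

$$\|B_j(t)\|^\eta\le e^{\eta t\vartheta}(F_0+12\eta t),\qquad \|C_{j-1}(t)\|^\eta\le e^{\eta t(\kappa\lambda^--\rho/\kappa)}G_0.$$

As $t\to\infty$, we have $\eta\to0$ and $\eta t\to\chi N$, and both $F_0$ and $G_0$ have limits at most $m$. Therefore

$$\limsup_{t\to\infty}\frac{\log\|B_j\|}t\le\vartheta+\frac{\log(m+12\chi N)}{\chi N},\qquad \limsup_{t\to\infty}\frac{\log\|C_{j-1}\|}t\le\kappa\lambda^--\frac\rho\kappa+\frac{\log m}{\chi N}.$$

Let $N\to\infty$, then $\chi\to0$ and $\lambda^\pm\to\lambda_j$. Since $C_{j-1}$ is also bounded, equation 4.9 follows.

Lemma 1 now gives $t^{-1}\log a_i\to-\theta_j$ for $d_{j-1}<i\le d_j$, together with the angle bound in part i. The eigenvalues of $t^{-1}\log W$ converge, and so do the spectral projections belonging to distinct limits. This proves part i.

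For $x\in V_j\setminus V_{j-1}$, we have

$$\operatorname{dist}(x,V_{j-1})^2/\|C_{j-1}\|\le q(x)\le\|B_j\|,$$

which proves part ii.

For part iii, let $V=V_\rho$, let $U$ be one cluster, and let $U'$ be the sum of the others. Variation of constants gives

$$A(t)=e^{-\rho t}A(0)+\int_0^te^{-\rho(t-s)}h\,x(s)x(s)^T\,ds.$$

Collect the inputs from $U$ in $A_U$, those from the other clusters in $A_{U'}$, and all remaining terms in $R$. Then $0\preceq R\preceq A$.

By lemma 1, equation 4.9, and the additional hypothesis, $h$ is exponentially small in $s$ for inputs lying in no cluster. (If $V=\mathbb R^m$, the hypothesis excludes such inputs.) Thus $\|R\|$ decays exponentially. Since $|Ry|^2\le\|R\|\,y^TAy\le\|R\|\,\|B\|$ and $\|B\|\le e^{o(t)}$, lemma 4 proves the first assertion.

For the second, proposition 1 provides a unit vector $v=\sum_ic_ix_i=\sum_lc'_lx'_l$, with finite sums over $x_i\in S$ and $x'_l\in S'$. Then

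$$\frac1{\|A\|}\le q(v)\le\|c\|_1\|c'\|_1\max_{i,l}|b(x_i,x'_l)|.\tag{4.10}$$

As $A$ is bounded, the proof is complete. ∎

## 5 Proof of Theorem 2

We first show that the delay follows its target closely. Put $\zeta=g/16$. Under H1, $\log\omega=(\tau^*-\tau)/E$. At the end of a settling phase, $|\log\omega|\le\Lambda e^{-T_s/\beta}\le\zeta$. During the learning phase,

$$\frac d{dt}\log\omega=-\frac{\log\omega}\beta+\frac d{dt}\log(1+q(x)).$$

As long as $\omega\le2$, equation 4.3 bounds the last term by 2 in absolute value. Since $2\beta\le\zeta<\log2$, it follows that $|\log\omega|\le\zeta$ throughout the phase.

Lemma 2 therefore applies, with $\kappa=e^{g/8}$. We have $\kappa\le1+g/7$ and $1/\kappa\ge1-g/8$, which give

$$\kappa\rho-\lambda^+/\kappa\le-\rho g/2,\qquad\kappa\lambda^--\rho/\kappa\le-\rho g/2.$$

Since $0<\eta T\rho g/2<1$, iterating equations 4.4 and 4.5 yields

$$\mathbb EF_k\le e^{-\eta\rho gkT/2}F_0+\frac{24}{\rho g},\qquad \mathbb EG_k\le e^{-\eta\rho gkT/2}G_0+\frac{6m\sigma^{2\eta}}{\rho g}.$$

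The initial state satisfies $F_0\le m\sigma^{-2\eta}$ and $G_0\le m(2/\rho)^\eta$. If $kT\ge t_*$, the exponential factor is at most $(\rho\sigma^2/2)^\eta$. Hence

$$\mathbb E\big[F_k+\sigma^{-2\eta}G_k\big]\le\frac{32m}{\rho g}.$$

Within the next window, equation 4.3 increases this bound by a factor of at most $e^{2\eta T}\le e^{1/16}<35/32$. By Markov's inequality, at each $t\ge t_*+T$,

$$\|B(t)\|\le Q,\qquad\|C(t)\|\le\sigma^2Q\tag{5.1}$$

with probability at least $1-\delta$. For a deterministic signal there is no expectation to take, and equation 5.1 holds at all these times with $\delta=1$.

Put $D=\operatorname{dist}(x,V)^2/\sigma^2$. Lemma 1 and the triangle inequality for the norm $\sqrt q$ give

$$D/Q\le q(x)\le2Q+2D.\tag{5.2}$$

Thus $(1+D)/Q\le1+q\le3Q(1+D)$, which is part i. If $\sigma Q<1$, lemma 1 gives $a_d\ge1/Q>\sigma>\sigma^2Q\ge a_{d+1}$ and the angle bound. This is part ii. ∎

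**5.1 Proof of Corollary 1.** Let $V=V_\rho$. By optimality, $V$ is spanned by $X\cap V$. It maximizes $\Phi_{\rho'}$ whenever $|\rho'-\rho|\le g\rho$. We also note that $Q\ge35/\rho$ and $Q\ge2/\epsilon$, so $2\sigma\le\epsilon$.

*Step 1: Verification of H3.* Given a subspace $U$, let $\widetilde U$ be spanned by the points of $X$ at distance less than $2\epsilon$ from $U$. Then $\dim\widetilde U\le\dim U$. Otherwise, $\dim U+1$ independent points would form a matrix with least singular value below $2\epsilon\sqrt m=s_X$.

If $U\subsetneq V$, each point of $X\cap V$ outside $\widetilde U$ produces an inlier at distance at least $\epsilon$ from $U$. These points have mass

$$\mu(V)-\mu(V\cap\widetilde U)\ge(1+g)\rho\,(\dim V-\dim U).$$

If $U\supsetneq V$, then $\widetilde U\supseteq V$. Each outlier within $\epsilon$ of $U$ comes from a point of $\widetilde U\setminus V$. These points have mass

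$$\mu(\widetilde U)-\mu(V)\le(1-g)\rho\,(\dim U-\dim V).$$

Thus H3 holds with the epochs as windows, and equations 5.1 and 5.2 hold for all $t\ge t_1:=t_*+T$.

*Step 2: Acceptance.* Every point of $X\setminus V$ is at distance at least $s_X$ from $V$. After perturbation it has $q\ge\epsilon^2/(\sigma^2Q)>1/\sigma$. A perturbed point of $X\cap V$ has $q\le2Q+2\le1/\sigma$. So exactly the points of $X\cap V$ are accepted.

A perturbation has $\sqrt q$-norm at most $\sigma$. Perturbing two accepted test points therefore changes their affinity by at most $2\sigma\sqrt Q+\sigma^2\le\sigma Q$.

*Step 3: Different clusters are not linked.* For $t\ge t_1+t_*$, write

$$A(t)=\sigma^2I+e^{-\rho(t-t_1)}W(t_1)+\int_{t_1}^te^{-\rho(t-s)}\omega h\,x(s)x(s)^T\,ds.$$

Let $U$ be a cluster and $U'$ the sum of the others. Form $A_U$ and $A_{U'}$ from the corresponding parts of the integral, with $xx^T$ replaced by its unperturbed value. This replacement changes $xx^T$ by at most $2\sigma^2$ in norm. We have $\omega h\le1$ for all inputs and $\omega h\le2\sigma^2Q/\epsilon^2$ for outliers. The remainder therefore satisfies

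$$\|R\|\le2\sigma^2+\frac{2\sigma^2}\rho+\frac{2\sigma^2Q}{\rho\epsilon^2}\le\sigma^2Q^4.$$

A basis of $V$ chosen from $X$ lies in $U\cup U'$, so $\|\Pi\|\le\sqrt m/s_X\le Q/4$. For a unit vector $x\in V$, we have $|A^{-1}x|\le\sqrt Q/\sigma$. Lemma 4 and step 2 now bound the affinity across clusters by

$$\tfrac12\sigma Q^{13/2}+\sigma Q\le\sigma Q^7<\sqrt\sigma.$$

*Step 4: Each cluster is connected.* Split the data points of a cluster into two nonempty sets. In equation 4.10, express $v$ using independent points on each side. Then $\|c\|_1,\|c'\|_1\le\sqrt m/s_X=1/(2\epsilon)$.

Since $\|A\|\le2/\rho$, some pair across the split has $|b|\ge2\rho\epsilon^2\ge Q^{-3}$. After perturbation, its affinity is still at least $Q^{-3}-\sigma Q>\sqrt\sigma$ in absolute value. Every split is therefore crossed by a link. ∎

## 6 Conclusion

In PART-D, delay and loss reproduce a binary gate. With a matrix template and the critical relation $2\alpha E=1$, they do more. An unfamiliar input then increases $\log\det W$ at the rate $q/(1+q)$, which is close to 1 however unfamiliar the input is. Forgetting decreases it at the rate $\rho$ per dimension. The weights thus balance input frequency against dimension, which is the trade-off in equation 2.1. Theorem 3 shows how this balance fails on either side of the critical value.

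Several limitations remain. Our network modifies PART-D, and we have not analyzed the original equations with a graded similarity. As in Wu et al. (2011), inputs are constant during a trial, so the delay acts through the loss that it causes. Cluster labels are read from the affinities and are not stored in a competitive layer. The constant $Q$ is large, so the proved noise tolerance is small. Finally, the polynomial layer of corollary 2 can be exponentially large. It would be valuable to know which dependent arrangements a small competitive network can learn independently of order.

## Appendix A: The Critical Rate of Signal Loss

Here we prove theorem 3.

For part i, fix a data point $\xi$, and put $z=1/q(\xi)$. Then $z\le K:=\sup_t\|W(t)\|$. Equation 3.4 gives $\dot z\ge-\rho z$ at all times, and

$$\dot z=\Big(\frac z{1+z}\Big)^p-\rho z\tag{A.1}$$

while $\xi$ is presented. During such a trial,

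$$\frac d{dt}z^{1-p}\ge(1-p)\big[(1+K)^{-p}-\rho z^{1-p}\big].$$

At the end of the trial, $z$ therefore exceeds a positive constant that does not depend on its value at the start. Successive presentations end at most $2T$ apart. So $z$ stays bounded away from zero, and $\tau^*(\xi)$ is bounded.

For part ii, present $e_1$ on $[0,t_0]$. Then alternate $e_1$ and $e_2$ in trials of unit length, beginning with $e_1$. The matrix $W$ remains diagonal. Its entry $z_i$ obeys equation A.1 when $e_i$ is presented and decays at rate $\rho$ otherwise.

The hypothesis implies $\rho<2^{-p}$, so equation A.1 preserves the inequality $z_1\ge1$. One period of the alternation takes a value $z_1\ge1$ to at least $e^{-2\rho}(1+2^{-p})\ge1$. Hence $e_1$ has bounded delay.

Choose $t_0$ so large that $z_2(t_0)^{p-1}\le\rho/2$. From then on, $\dot z_2\le-\rho z_2/2$. Thus every vector outside the line $\mathbb Re_1$ has a delay that grows linearly. Exchanging $e_1$ and $e_2$ gives a signal with the same statistics that selects the line $\mathbb Re_2$. ∎

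## Appendix B: Dependent Clusters

Here we prove corollary 2.

The lifted inputs are unit vectors in the $M$-dimensional space of symmetric tensors. Linear functionals on this space correspond to homogeneous polynomials of degree $\ell$. Let $\mathcal U_i$ be the span of the lift of $U_i$, which has dimension $M_i$, and put $\mathcal V=\sum_i\mathcal U_i$.

The zero set of a nonzero polynomial has measure zero. Hence a subspace of tensors has $\mu_i$-mass 1 if it contains $\mathcal U_i$ and mass 0 otherwise. Every proper subspace has $\mu_0$-mass 0.

Adding a missing $\mathcal U_i$ to a subspace increases $\Phi_\rho$ by at least $\pi_i-M_i/M>0$. So every maximizer contains $\mathcal V$. Moreover,

$$\Phi_\rho(\mathcal V)\ge\sum_{i=1}^k(\pi_i-M_i/M)>0,$$

whereas the whole space has $\Phi_\rho=0$. A proper subspace strictly containing $\mathcal V$ has the same mass and a larger dimension. Thus $\mathcal V$ is the unique maximizer, $\rho$ is noncritical, and $V_\rho=\mathcal V$. By theorem 1, $x$ has sublinear delay exactly when $x^{\otimes\ell}\in\mathcal V$.

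If $f_l$ is a linear form vanishing on $U_l$ for each $l$, the polynomial

$$P(z)=(x^Tz)^{\ell-k}\prod_{l=1}^kf_l(z)$$

annihilates $\mathcal V$. When $x\notin\bigcup U_l$, choose the forms with $f_l(x)\ne0$. Then $P(x)\ne0$, so $x^{\otimes\ell}\notin\mathcal V$. This proves the first assertion.

Now suppose that $x$ lies in $U_i$ only. If $v\in U_i$, the derivative in the corollary lies in $\mathcal U_i$. If $v\notin U_i$, choose $f_i(v)\ne0$ and $f_l(x)\ne0$ for $l\ne i$. Then $\frac d{ds}P(x+sv)|_{s=0}\ne0$, so the derivative does not lie in $\mathcal V$. ∎

## References

Ackerman, M., & Dasgupta, S. (2014). Incremental clustering: The case for extra clusters. In *Advances in neural information processing systems, 27*.

Aggarwal, C. C., & Yu, P. S. (2000). Finding generalized projected clusters in high dimensional spaces. In *Proceedings of the 2000 ACM SIGMOD International Conference on Management of Data* (pp. 70–81).

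Bhaskara, A., Chen, A., Perreault, A., & Vijayaraghavan, A. (2019). Smoothed analysis in unsupervised learning via decoupling. In *Proceedings of the 60th IEEE Symposium on Foundations of Computer Science*. arXiv:1811.12361.

Brito da Silva, L. E., Elnabarawy, I., & Wunsch, D. C. (2020). Distributed dual vigilance fuzzy adaptive resonance theory learns online, retrieves arbitrarily-shaped clusters, and mitigates order dependence. *Neural Networks, 121*, 208–228.

Cao, Y., & Wu, J. (2002). Projective ART for clustering data sets in high dimensional spaces. *Neural Networks, 15*, 105–120.

Carpenter, G. A., & Grossberg, S. (1987). A massively parallel architecture for a self-organizing neural pattern recognition machine. *Computer Vision, Graphics, and Image Processing, 37*, 54–115.

Costeira, J. P., & Kanade, T. (1998). A multibody factorization method for independently moving objects. *International Journal of Computer Vision, 29*, 159–179.

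Eskin, A., & Margulis, G. (2004). Recurrence properties of random walks on finite volume homogeneous manifolds. In *Random walks and geometry* (pp. 431–444). Berlin: de Gruyter.

Fujishige, S. (2009). Theory of principal partitions revisited. In *Research trends in combinatorial optimization* (pp. 127–162). Berlin: Springer.

Goes, J., Zhang, T., Arora, R., & Lerman, G. (2014). Robust stochastic principal component analysis. In *Proceedings of the 17th International Conference on Artificial Intelligence and Statistics*.

Harder, G., & Narasimhan, M. S. (1975). On the cohomology groups of moduli spaces of vector bundles on curves. *Mathematische Annalen, 212*, 215–248.

Hardt, M., & Moitra, A. (2013). Algorithms and hardness for robust subspace recovery. In *Proceedings of the 26th Conference on Learning Theory*. arXiv:1211.1041.

Hirai, H., & Sakabe, K. (2024). Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems. In *Proceedings of the 65th IEEE Symposium on Foundations of Computer Science*.

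Kent, J. T., & Tyler, D. E. (1991). Redescending M-estimates of multivariate location and scatter. *Annals of Statistics, 19*, 2102–2119.

Lerman, G., & Zhang, T. (2026). *The sharp phase transition of Tyler's M-estimator for robust subspace recovery*. arXiv:2606.06782.

Lipshutz, D., & Lipshutz, R. J. (2026). *Global stability of a Hebbian/anti-Hebbian network for principal subspace learning*. arXiv:2601.13170.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Annals of Statistics, 15*, 234–251.

Vidal, R., Ma, Y., & Sastry, S. (2005). Generalized principal component analysis (GPCA). *IEEE Transactions on Pattern Analysis and Machine Intelligence, 27*, 1945–1959.

Wu, J., Zivari-Piran, H., Hunter, J. D., & Milton, J. G. (2011). Projective clustering using neural networks with adaptive delay and signal transmission loss. *Neural Computation, 23*, 1568–1604.

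Zhang, T. (2016). Robust subspace recovery by Tyler's M-estimator. *Information and Inference, 5*, 1–21.
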